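\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{Algorithmic Thinking Without a Verifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model paired with a perfect verifier can keep its best partial solution and discard every failed attempt. Without a verifier, any call may destroy earlier progress unnoticed. We determine when this costs only a constant factor in the reasoning oracle framework of Bateni et al., which we extend to partial solutions.

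Suppose that the oracle is monotone, has bounded context size, and can merge solutions so that on average more than one input is preserved. Then a fixed plan of $O(n)$ calls and depth $O(D\log(2n/D))$, which never observes a score, matches every verifier-guided algorithm with $n$ calls in $D$ rounds, up to a constant factor in success probability. Both bounds are optimal in general.

For totally ordered scores and oracles that can lose even a unanimous context, this threshold is exact in the worst case. Strictly below it, in a model of $m$-step questions with absorbing errors, every fixed plan needs $\Omega(\log m)$ times as many calls as a verifier-guided algorithm. Noisy majority voting is one such case.
\end{abstract}

\section{Introduction}

A large language model (LLM) solves a hard problem in stages. It proves a lemma, builds on it, and combines it with other partial results. If a proof checker can evaluate each stage, the process is easy to organize: keep whatever has been established and try again from there. For many problems no such checker exists. Methods such as Recursive Self-Aggregation \cite{Ven25} then feed earlier solutions back to the model and rely on it to retain what is good in them.

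Bateni, Cohen-Addad, Gu, Lattanzi, Meierhans and Mohri \cite{BCG26} introduced a theory of these methods. The model is an oracle whose output quality depends on the qualities of the solutions in its context. An algorithm is a directed acyclic graph (DAG) of oracle calls, fixed without access to any score. For their \emph{decaying models}, they find the best achievable success probability and attain it with three algorithms, called branching, genetic and random sampling.

In those models a solution is either right or wrong, so the algorithm must first sample a complete solution by luck. The authors point out that this excludes the hardest questions. They ask for a theory with finer scores and with partial solutions that complement each other. They also ask how the number of calls trades off against parallelism, and suggest that logarithmic factors could be saved.

With partial solutions, progress has to survive a long sequence of unreliable calls. The usual remedy repeats each of $m$ steps about $\log m$ times, so that no step ever fails. We show that a fixed plan can avoid this factor, and we identify the property of the oracle that makes this possible.

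\subsection{Our Results}

Formal definitions are in Section~\ref{sec:prelim}. Scores may be partially ordered, for instance sets of proved lemmas. We compare against \emph{guided algorithms}, which see every score, choose their calls adaptively, and may combine all their solutions for free at the end.

A \emph{merge rule} is a way of arranging $r$ solutions in one context so that the output preserves the $i$-th with probability at least $f_i$. For incomparable solutions we require this to hold jointly. The \emph{strength} of the rule is $\gamma=\sum_i f_i$. If $\gamma>1$, the rule has a positive \emph{survival probability} $x^*$, which is the fixed point found in \cite{BCG26} for decaying models that never repair an all-wrong context.

\begin{theorem}[Simulation]\label{thm:main}
Let $\calA$ be a weakly monotone oracle with context size at most $K$ and scores in a countable join-semilattice. Suppose it has a merge rule of strength $\gamma>1$ and survival probability $x^*$. For all $\epsilon\in(0,x^*)$ and $n\ge D\ge1$, there is a reasoning algorithm with
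\[
O(n)\ \text{calls}\qquad\text{and}\qquad\text{depth } O\big(D\log(2n/D)\big)
\]
whose success probability is at least $x^*-\epsilon$ times that of every guided algorithm with $n$ calls in $D$ rounds. The hidden constants depend only on the merge rule, $K$ and $\epsilon$. The algorithm depends only on these and on $n,D$.
\end{theorem}

The plan does not need to know how many steps the question has, how hard they are, or how they depend on each other.

For totally ordered scores, the strength can be read off a \emph{retention profile} $F$. Here $F_k(a)$ is a lower bound on the probability that the output reaches a given score when $a$ of its $k$ context entries do. Define
\begin{equation}\label{eq:gamma}
\gamma(F)=\max\Big\{\sum_{i=1}^r F_k(a_i)\;:\;1\le k\le K,\ r\ge1,\ a_1+\dots+a_r\le k\Big\}.
\end{equation}
For example, $\gamma(F)>1$ whenever $F_k(1)>1/k$ for some $k$. This says that the oracle finds a single good solution more often than a random pick does, which is the baseline plotted in the experiments of \cite{BCG26}.

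\begin{theorem}[Threshold]\label{thm:threshold}
Let $F$ be a retention profile with $F_k(k)<1$ for all $k\le K$. The following are equivalent.
\begin{enumerate}
\item $\gamma(F)>1$.
\item There are $C,c>0$ with the following property. For every weakly monotone oracle with totally ordered scores and profile $F$, every target and every $n$, some reasoning algorithm with at most $Cn$ calls has at least $c$ times the success probability of every guided algorithm with $n$ calls.
\end{enumerate}
\end{theorem}

Our third result concerns the \emph{Chain Model}. A question has $m$ steps. Each call selects a solution from its context according to $F$ and extends it by one step with probability $p$. A flawed solution stays flawed. If $F\not\equiv0$, a guided algorithm needs $\Theta(m/p)$ calls.

\begin{theorem}[Long questions]\label{thm:chain}
Consider the Chain Model with a fixed profile $F$, and let $m\ge2$ and $0<p\le 1$.
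\begin{enumerate}
\item If $\gamma(F)>1$, then $O(m/p)$ calls and depth $O(m\log(2/p))$ suffice simultaneously for constant success probability. Each bound is necessary up to a constant factor.
\item If $\gamma(F)<1$, let $\eta=\min\{1-\gamma(F),1/e\}$. Every reasoning algorithm with $n$ calls succeeds with probability at most
\[
16\log(1/\eta)\cdot\frac{pn}{m\log m}.
\]
\end{enumerate}
\end{theorem}

Take $p=1$. An oracle that returns the better of two solutions 51\% of the time, and a flawed one otherwise, needs $\Theta(m)$ calls. An oracle that takes a majority vote and fails only 1\% of the time needs $\Theta(m\log m)$ calls. The linear bound requires a new algorithm: if calls can fail, each of the three algorithms of \cite{BCG26} needs $\Omega(m\log m)$ calls (Proposition~\ref{prop:old}).

\subsection{Technical Overview}

\paragraph{Checkpoints.} A tree of merge calls behaves like a supercritical branching process. With polynomially many calls it therefore merges any number of solutions with constant probability. A \emph{checkpoint} consists of several such trees. We arrange checkpoints in a skip list, where a checkpoint that spans $2^i$ steps has $O(i+1)$ trees. The average cost per step is constant. Many checkpoints fail, but a failure loses only the work in the interval around it, because a later checkpoint also reads the beginning of that interval. The algorithm thus backtracks without ever detecting an error.

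\paragraph{Lower bounds.} If $\gamma(F)\le1$, several executions of one algorithm can be coupled so that each call retains a good solution in at most one of them. New progress breaks this disjointness. When $\gamma(F)<1$ and the algorithm is small, we show that there is a score level at which all progress in the existing executions coincides with failures in a newly added execution. Disjointness then holds above that level forever. Adding $R$ executions in turn bounds the success probability by about $1/R$.

\subsection{Other Theoretical Models for LLMs}

Azarmehr, Behnezhad and Ghafari \cite{ABG26} model test-time computation as a Markov chain with rewinding. When states are observed, the optimal algorithm always continues from the best state so far. Lemma~\ref{lem:greedy} is an easy counterpart for monotone oracles. With noisy evaluations of constant variance, their adaptive algorithm loses a logarithmic factor. Per-step amplification also costs a logarithmic factor in \cite{Mey25,SBN26,Zha26}, and Zhao et al.\ \cite{Zha26} give a lower bound of this order for procedures that commit to one step at a time. Our lower bound is in a different model and covers arbitrary DAGs. Liu, Kong and Pei \cite{LKP26} prove an amplification threshold for majority trees.

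In evolutionary computation, level-based analysis \cite{CDEL18} handles multi-step progress with populations of at least logarithmic size, and Lehre \cite{Leh10} identifies a threshold on the reproductive rate. These results concern population algorithms, whose overhead Theorem~\ref{thm:main} avoids.

Our construction borrows from fault-tolerant computation. Redundant copies go back to von Neumann \cite{vN56}, and hierarchies of error correction to G\'acs \cite{Gac86}. Backtracking removes logarithmic factors in noisy search \cite{FRPU94} and interactive coding \cite{Sch96}, where the algorithm reacts to what it observes. Our graph is a deterministic skip list \cite{Pug90}. The closest graph construction we know is the linear-size reliable spanner of Buchin, Har-Peled and Ol\'ah \cite{BHO20}. We need in addition bounded in-degree, a long surviving path, and tolerance of every failure rate up to the threshold.

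\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} Logarithms are natural. For an integer $t\ge1$, let $\nu(t)$ be the largest $i$ such that $2^i$ divides $t$.

\paragraph{Scores.} Scores lie in a countable partially ordered set $\calV$ with a least element $\bot$. Any two scores $y,z$ have a least upper bound $y\vee z$, which represents their perfect combination. The question specifies an upward closed \emph{target} $G\subseteq\calV$.

\paragraph{Reasoning oracle.} As in \cite{BCG26}, a call receives a context of earlier solutions. Using fresh randomness, it returns a solution whose score has law $\calF(C)$, where $C$ is the multiset of scores in the context. Contexts have at most $K$ entries. Entries may repeat, as they do in the genetic algorithm. The oracle is \emph{weakly monotone} if, whenever $y_i\le z_i$ for all $i$, there is a coupling of $Y\sim\calF(\{y_1,\dots,y_k\})$ and $Z\sim\calF(\{z_1,\dots,z_k\})$ with $Y\le Z$.

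\paragraph{Reasoning algorithm.} A reasoning algorithm is a fixed sequence of calls. The context of each call is a fixed multiset of earlier calls. The algorithm succeeds if the score of the last call lies in $G$. Its depth is the number of edges on a longest path of its DAG. Our lower bounds extend to randomly chosen DAGs by averaging.

\paragraph{Guided algorithm.} A guided algorithm works in at most $D$ rounds and makes at most $n$ calls in total. In each round it sees all scores so far and chooses calls whose contexts come from earlier rounds. It succeeds if the join of all its scores lies in $G$.

\begin{definition}[Merge rule]\label{def:merge}
A merge rule consists of positive integers $a_1,\dots,a_r$ with sum at most $K$ and numbers $f_1,\dots,f_r\in[0,1]$. A \emph{merge call} on inputs with scores $y_1,\dots,y_r$ has $a_i$ copies of the $i$-th input as its context. We require that, for all inputs and all $u\in(0,1]$, its score $Z$ satisfies
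\[
\Pr\big[Z\ge y_i\text{ for all $i$ with }f_i\ge u\big]\ge u.
\]
The strength of the rule is $\gamma=\sum_if_i$. Its survival probability $x^*$ is that of the Galton--Watson process with offspring number $|\{i:f_i\ge U\}|$, where $U$ is uniform on $[0,1]$.
\end{definition}

The mean offspring number is $\gamma$, so $x^*>0$ when $\gamma>1$. If all $f_i$ equal $f$, then $x^*$ is the largest solution in $[0,1]$ of $x=f\cdot(1-(1-x)^r)$.

For an example with complementary solutions, let a score be a subset of a finite set of lemmas, each with its own prerequisites. With probability $1-f(k)$, a call with $k$ entries returns $\emptyset$. Otherwise it returns the union of its context, together with each lemma whose prerequisites lie in that union, independently with a probability that depends on the lemma. This oracle is weakly monotone and has a merge rule of strength $kf(k)$. If the goal lemma has a prerequisite, then no number of independent samples ever contains it.

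\paragraph{Retention profiles.} A retention profile is a family of nondecreasing functions $F_k:\{0,\dots,k\}\to[0,1]$ with $F_k(0)=0$, for $1\le k\le K$. An oracle with totally ordered scores \emph{has profile $F$} if, for every score $y$, a call with $k$ entries of which $a$ have score at least $y$ returns a score at least $y$ with probability at least $F_k(a)$.

\begin{lemma}\label{lem:profile}
An oracle with totally ordered scores and profile $F$ has a merge rule of strength $\gamma(F)$.
\end{lemma}
\begin{proof}
By monotonicity of $F_k$, the maximum in \eqref{eq:gamma} is attained by positive $a_i$ that sum to $k$. Set $f_i=F_k(a_i)$. Given $u$, let $y_j$ be the largest input with $f_j\ge u$; if there is none, there is nothing to prove. At least $a_j$ entries have score at least $y_j$. Hence $\Pr[Z\ge y_j]\ge f_j\ge u$.
\end{proof}

\begin{definition}[Chain Model]\label{def:chain}
Fix a profile $F$ and $p\in(0,1]$. The scores are $\bot<0<1<2<\cdots$, and the target is $\{j:j\ge m\}$. A call first draws a \emph{base} $B$. If the context is empty, then $B=0$. If it has $k\ge1$ entries, then for every $j\ge0$,
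\[
\Pr[B\ge j]=F_k(\text{number of entries with score at least }j).
\]
The call returns $B+\xi$, where the \emph{progress bit} $\xi\sim\mathrm{Bernoulli}(p)$ is independent and $\bot+\xi=\bot$.
\end{definition}

A score counts correct steps, and $\bot$ stands for a flawed solution. With a nonempty context, the base is either $\bot$ or the score of an entry. An all-flawed context yields a flawed output, as in the exponentially and polynomially decaying models of \cite{BCG26}. An algorithm can always start afresh with an empty context. The Chain Model is weakly monotone and has profile $F$.

\section{The Checkpoint Algorithm}\label{sec:algorithm}

In this section and the next, we fix $K$, a merge rule with $\gamma>1$, and $\epsilon\in(0,x^*)$. All constants depend only on these. Let $\sigma=\epsilon/12$.

\paragraph{Coins.} We first separate the randomness of merging from the randomness of making progress.

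\begin{lemma}\label{lem:coins}
The score $Z$ of a merge call can be generated from its input scores and a fresh uniform \emph{coin} $U\in[0,1]$ so that, almost surely, $U\le f_i$ implies $Z\ge y_i$ for every $i$.
\end{lemma}
\begin{proof}
Let $E_u=\{z:z\ge y_i\text{ for all $i$ with }f_i\ge u\}$. These sets increase with $u$, only finitely many are distinct, and $\Pr[Z\in E_u]\ge u$. Assign to each score a subinterval of $[0,1]$ whose length is its probability, in such an order that every $E_u$ occupies an initial segment. Let $Z$ be the score whose interval contains $U$. Then $Z\in E_U$ almost surely.
\end{proof}

We call the edge from input $i$ \emph{open} if $U\le f_i$. Scores never decrease along a path of open edges. Whether an edge is open does not depend on any score.

\paragraph{Merge trees.} The next lemma removes the bound on the context size at polynomial cost.

\begin{lemma}\label{lem:tree}
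There is a constant $\alpha\ge1$ with the following property. For every $N\ge1$, there is a tree of $O(N^\alpha)$ merge calls and depth $O(\log 2N)$ that reads $N$ given solutions, such that with probability at least $x^*-\epsilon/2$ each of them has an open path to the root.
\end{lemma}
\begin{proof}
Take a complete $r$-ary tree with $h$ levels of merge calls and $r^h$ input slots. The number $Z_h$ of slots with an open path to the root is the $h$-th generation of the Galton--Watson process in Definition~\ref{def:merge}. For bounded offspring with mean $\gamma>1$, the ratio $Z_h/\gamma^h$ converges almost surely to a limit that is positive with probability $x^*$ \cite[Chapter I]{AN72}. Hence there are $\kappa>0$ and $h_0$ with $\Pr[Z_h\ge\kappa\gamma^h]\ge x^*-\epsilon/4$ for all $h\ge h_0$.

Choose the least $h\ge h_0$ with $\kappa\gamma^h\ge N\log(4N/\epsilon)$. Then $h=O(\log 2N)$, and the tree has at most $r^h=O(N^\alpha)$ calls. Fill each slot independently with a uniformly random input. If $Z_h\ge\kappa\gamma^h$, the probability that some input occupies none of the $Z_h$ connected slots is at most $Ne^{-Z_h/N}\le\epsilon/4$. By averaging, some fixed filling has the claimed probability.
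\end{proof}

We call this a \emph{merge tree}, and say that it \emph{works} when the event of the lemma occurs.

\paragraph{Checkpoints.} Choose an integer $w$ with $(1-x^*/2)^w\le\sigma/2$. A \emph{checkpoint of rank $i$} consists of $w_i=w(i+1)$ separate merge trees on the same inputs. Its outputs are their roots. It works if at least one of its trees works, so
\begin{equation}\label{eq:fail}
\Pr[\text{a checkpoint of rank $i$ fails}]\le\sigma2^{-(i+1)}.
\end{equation}
The \emph{representative} of a working checkpoint is the root of its first working tree. Its score is at least that of every input. Whether a checkpoint works, and which output represents it, depend only on its own coins. Both notions are used only in the analysis.

\paragraph{Expansions.} A \emph{sweep} from a solution $s$ consists of $K+1$ calls: for each $0\le k\le K$, one call on $k$ copies of $s$. Sweeps have no coins, and they are the only calls from which we will claim progress. An \emph{expansion} runs many sweeps and collects their results.

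\begin{lemma}\label{lem:expansion}
For every $M=2^\beta$, we can run $M$ sweeps from $s$ and feed them into a network that ends in a checkpoint with $O(\log2M)$ outputs, using $O(M)$ calls and depth $O(\log 2M)$. With probability at least $1-2\sigma$ over the coins of the network, this checkpoint works and there are at least $M/2$ sweeps all of whose calls have open paths to its representative.
\end{lemma}
\begin{proof}
Set $e_0=0$ and $e_{i+1}=\min\{\beta,\ e_i+1+\lfloor e_i/(2\alpha)\rfloor\}$, stopping at the first index $I$ with $e_I=\beta$. We have $e_i\ge i$. Apart from the last step, the sequence grows geometrically, so $I=O(\log(\beta+2))$.

Place a checkpoint of rank $0$ on the calls of each sweep. For $0\le i<I$, split the $M2^{-e_i}$ checkpoints of rank $i$ into groups of size $2^{e_{i+1}-e_i}$. Place a checkpoint of rank $i+1$ on all outputs of each group. It has
\[
N_i=w_i2^{e_{i+1}-e_i}\le2w_i2^{e_i/(2\alpha)}
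\]
inputs. Rank $0$ uses $O(M)$ calls, and rank $i+1$ uses
\[
M2^{-e_{i+1}}\cdot w_{i+1}\cdot O(N_i^\alpha)=O\big(M(i+1)^{\alpha+1}2^{-i/2}\big)
\]
calls. These sum to $O(M)$. The depth is $O(1+\sum_{i<I}\log 2N_i)=O(1+\beta+I\log(I+2))=O(\log2M)$. The final checkpoint has $w_I=O(\log 2M)$ outputs.

Above each sweep lies one checkpoint of each rank. If all of them work, then their representatives give the required open paths. By \eqref{eq:fail}, this fails for a given sweep with probability at most $\sigma$. Markov's inequality completes the proof.
\end{proof}

We say that the expansion \emph{works} when this event occurs, and we call the sweeps in question \emph{delivered}. The outputs of the expansion are those of its final checkpoint.

\paragraph{The algorithm.} Algorithm~\ref{alg:checkpoint} alternates expansions with checkpoints. We write $H_t$ both for the $t$-th checkpoint and for its set of outputs. By convention, $H_0$ always works and is represented by its single call.

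\begin{algorithm}[h]
\caption{\textsc{CheckpointAlgorithm}$(\calA,n,D)$}\label{alg:checkpoint}
$M\gets$ the least power of two that is at least $2\lceil n/D\rceil$\\
$T=2^\lambda\gets$ the least power of two that is at least $4D$\\
$H_0\gets\{\calA(\emptyset)\}$\\
\For{$t=1,\dots,T$}{
  $C\gets\bigcup_{i=0}^{\nu(t)}H_{t-2^i}$\\
  \For{$s\in H_{t-1}$}{
    Add to $C$ the outputs of an expansion with $M$ sweeps from $s$
  }
  $H_t\gets$ a checkpoint of rank $\nu(t)$ on the inputs $C$
}
\Return the root of a merge tree on the inputs $H_T$
\end{algorithm}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:checkpoint} makes $O(n)$ calls and has depth $O(D\log(2n/D))$.
\end{lemma}
\begin{proof}
Put $\nu(0)=\lambda$ and $\mu(t)=\nu(t-2^{\nu(t)})$, so that $\mu(t)\ge\nu(t)$. For $i<\nu(t)$ we have $\nu(t-2^i)=i$. Hence $H_t$ and all the $H_{t-2^i}$ that it reads have at most $w_{\mu(t)}$ outputs each. It follows that $H_t$ has $O((\mu(t)+1)^2\log2M)$ inputs.

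Since $(\log 2M)^\alpha=O(M)$, iteration $t$ makes $O((\mu(t)+1)^{2\alpha+1}M)$ calls. It adds depth $O(\mu(t)+\log2M)$. If $\mu(t)=j$, then $t=t'+2^i$ for some $i\le j$ and some multiple $t'<T$ of $2^j$. So at most $(j+1)T2^{-j}$ iterations have $\mu(t)=j$. Summing over $j$ gives $O(TM)$ calls and depth $O(T\log2M)$. The last merge tree has $O((\lambda+1)^\alpha)=O(T)$ calls. Finally, $T\le8D$ and $M\le8n/D$.
\end{proof}

\section{Success Probability}\label{sec:success}

We compare guided algorithms and Algorithm~\ref{alg:checkpoint} with the same greedy process. Let $b=\lceil n/D\rceil$. Let $S(y)$ be the join of all scores in $b$ independent sweeps from a solution with score $y$. Define
\[
v_0(y)=\mathbf 1\{y\in G\},\qquad v_{j+1}(y)=\E\big[v_j(y\vee S(y))\big].
\]
By weak monotonicity and induction, every $v_j$ is nondecreasing.

\subsection{An upper bound for guided algorithms}

\begin{lemma}\label{lem:greedy}
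A guided algorithm with $n$ calls in $D$ rounds succeeds with probability at most $v_{2D}(\bot)$.
\end{lemma}
\begin{proof}
Split each round into batches of at most $b$ calls. There are at most $D+n/b\le2D$ batches, and we pad with empty batches to get exactly $2D$. Let $Y_j$ be the join of all scores after $j$ batches, with $Y_0=\bot$.

Every context entry in batch $j+1$ has score at most $Y_j$. By weak monotonicity, we can couple its calls below calls of the same context sizes in distinct sweeps from $Y_j$. Therefore
\[
\E\big[v_{2D-j-1}(Y_{j+1})\mid\text{first $j$ batches}\big]\le v_{2D-j}(Y_j).
\]
Iterating gives $\Pr[Y_{2D}\in G]\le v_{2D}(\bot)$.
\end{proof}

\subsection{A lower bound for the checkpoint algorithm}

A \emph{dyadic interval} is a subinterval of $[0,T]$ of the form $[j2^i,(j+1)2^i]$ with integers $i,j\ge0$. Iteration $t$ is \emph{clean} if the checkpoints at both ends of every dyadic interval containing $[t-1,t]$ work. It is \emph{productive} if it is clean and the expansion from the representative of $H_{t-1}$ works. Let $\calE$ be the event that at least $2D$ iterations are productive and that the last merge tree works. This event depends only on the coins.

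\begin{lemma}\label{lem:productive}
$\Pr[\calE]\ge x^*-\epsilon$.
\end{lemma}
\begin{proof}
Consider the endpoints of the dyadic intervals containing $[t-1,t]$. They are $0$, the point $T$ of rank $\lambda$, and one midpoint of each rank $0,\dots,\lambda-1$. By \eqref{eq:fail}, iteration $t$ is clean with probability at least $1-\sigma$.

The coins of the expansions are independent of the choice of the representative of $H_{t-1}$. So iteration $t$ is productive with probability at least $1-3\sigma$. By Markov's inequality, at least $T/2\ge2D$ iterations are productive with probability at least $1-6\sigma=1-\epsilon/2$. The last merge tree works with probability at least $x^*-\epsilon/2$.
\end{proof}

For a working checkpoint $H_t$, let $y_t$ be the score of its representative.

\begin{lemma}\label{lem:order}
If $t<t'$ are clean, then $y_t\le y_{t'-1}$. If $t$ is clean, then $y_t\le y_T$.
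\end{lemma}
\begin{proof}
Since some iteration is clean, $H_T$ works. Bisect $[0,T]$ repeatedly, stopping at intervals of length one and at intervals whose midpoint checkpoint fails. This partitions $[0,T]$ into dyadic intervals with working checkpoints at both ends. For each clean $t$, the interval $[t-1,t]$ is one of the parts.

If $[a,a']$ is a part, then $a'-a=2^i$ with $i\le\nu(a')$. Hence $H_{a'}$ reads all outputs of $H_a$, and $y_a\le y_{a'}$. The scores at the endpoints of the partition are therefore nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on all coins, and suppose that $\calE$ holds. This fixes the representatives, the delivered sweeps, and the first $2D$ productive iterations $t_1<\dots<t_{2D}$. The sweeps use independent randomness, so their laws given their contexts are unchanged.

Let $Y_0=\bot$ and $Y_j=y_{t_j}$. In iteration $t_j$, at least $M/2\ge b$ sweeps from the representative of $H_{t_j-1}$ are delivered. The working checkpoint $H_{t_j}$ reads both this representative and the outputs of its expansion. Thus $Y_j$ is at least the join of $y_{t_j-1}$ and the scores of $b$ fresh sweeps from it. By Lemma~\ref{lem:order}, $y_{t_j-1}\ge Y_{j-1}$. Hence
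\[
\E\big[v_{2D-j}(Y_j)\mid\text{coins, iterations before $t_j$}\big]\ge v_{2D-j+1}(y_{t_j-1})\ge v_{2D-j+1}(Y_{j-1}).
\]
It follows that $Y_{2D}\in G$ with conditional probability at least $v_{2D}(\bot)$. The score of the output is at least $y_T\ge Y_{2D}$. So the algorithm succeeds with probability at least $\Pr[\calE]\cdot v_{2D}(\bot)$. Lemmas~\ref{lem:cost}, \ref{lem:greedy} and \ref{lem:productive} now give the theorem.
\end{proof}

The factor $x^*$ cannot be improved in general. In the exponentially decaying model of \cite{BCG26}, an empty context succeeds with probability $p$. A context of size $k\ge1$ succeeds with probability $q^{k-1}$ if it contains a correct solution, and fails otherwise. For $q>1/2$, merging two solutions gives $x^*=2-1/q$. It is shown there that no reasoning algorithm exceeds $\max\{p,2-1/q\}$, whereas a guided algorithm gets arbitrarily close to $1$.

\section{Lower Bounds Below the Threshold}\label{sec:lower}

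We now work in the Chain Model. We write $X_v$, $B_v$ and $\xi_v$ for the score, base and progress bit of call $v\in\{1,\dots,n\}$. Both proofs use \eqref{eq:gamma} in the same way: if disjoint sets of positions in a context of size $k$ have sizes $a_1,a_2,\dots$, then $\sum_iF_k(a_i)\le\gamma(F)$.

\subsection{One difficult step}

\begin{proposition}\label{prop:onestep}
Suppose that $\gamma(F)\le1$ and $\delta=1-\max_kF_k(k)>0$. For $m=1$, every reasoning algorithm with $n$ calls succeeds with probability at most $3(p^2n/\delta)^{1/4}$.
\end{proposition}
\begin{proof}
Let $x=(p^2n/\delta)^{1/4}$. We may assume $x\le1/3$. Set $R=\lceil1/x\rceil$. Then $3\le R\le2/x$, and $Rp\le 2x\le1$ because $p\le x^2$.

We define two laws $P$ and $Q$ on binary labels of the calls, generated in order. Suppose that a call has $k$ entries, of which $a$ have label $1$. It receives label $1$ with probability
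\[
p+(1-p)F_k(a)\quad\text{under }P,\qquad\qquad p+(1-Rp)F_k(a)\quad\text{under }Q,
\]
where $F_0(0)=0$. Since $F_k$ is nondecreasing, $P$ dominates the labels $\mathbf 1\{X_v\ge1\}$.

We couple $R$ copies of $Q$ so that every call has label $1$ in at most one copy. At each call, with probability $Rp$ give the label to a uniformly random copy. Otherwise give it to copy $i$ with probability $F_k(a_i)$, where $a_i$ counts the entries labeled $1$ in that copy. By induction these sets of entries are disjoint, so the probabilities sum to at most $1$. Hence the last call has label $1$ under $Q$ with probability at most $1/R$.

The two transition probabilities differ by at most $RpF_k(a)$. The one for $P$ lies between $F_k(a)$ and $1-\delta/2$. Their $\chi^2$-divergence is thus at most $2R^2p^2/\delta$, and the chain rule gives $\mathrm{KL}(Q\|P)\le2nR^2p^2/\delta$. By Pinsker's inequality, the success probability is at most
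\[
1/R+Rp\sqrt{n/\delta}=1/R+Rx^2\le3x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\gamma(F)>1$, apply Lemma~\ref{lem:profile} and Theorem~\ref{thm:main} with $D=n$. If $\gamma(F)\le1$, take the Chain Model with $m=1$ and $p=1/n$. A guided algorithm that makes $n$ calls with empty context succeeds with probability at least $1/2$. By Proposition~\ref{prop:onestep}, every reasoning algorithm with $Cn$ calls succeeds with probability $O(n^{-1/4})$.
\end{proof}

\subsection{Many steps}

The previous proof needs progress to be rare. We now allow any $p$, including $p=1$. Assume $\gamma(F)\le1-\eta$ with $0<\eta\le1/e$. Fix an algorithm, condition on all progress bits, and let $N=\sum_v\xi_v$. All executions below share these bits.

A joint law of executions $X^1,\dots,X^r$ is a \emph{stepwise coupling} if the following holds for all $v$ and $i$. Given the bases of all executions at the calls before $v$, the base $B^i_v$ has the law that Definition~\ref{def:chain} prescribes for the scores of execution $i$. In particular, each execution has the correct law. We call the executions \emph{$\ell$-disjoint} if at every call at most one of them has score at least $\ell$.

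\begin{lemma}\label{lem:extend}
Let $\ell\ge2$ and $s\ge1$ be integers. Every stepwise coupling of $r$ executions extends to a stepwise coupling of $r+1$ executions such that
\[
\Pr\big[\text{the first $r$ are $\ell$-disjoint, but all $r+1$ are not $(\ell+s)$-disjoint}\big]\le\exp\big(-s\eta^{N/s}\big).
\]
\end{lemma}
\begin{proof}
\underline{Construction.} We generate the new execution call by call from the old ones and fresh randomness. Its past is a function of their past and of independent randomness, so the old executions keep the stepwise property.

We maintain a threshold $J$, initially $\ell$, and the following invariant for all calls $u$ processed so far:
\begin{equation}\label{eq:inv}
\max_{i\le r}X^i_u\ge J\quad\Longrightarrow\quad X^{r+1}_u=\bot.
\end{equation}
Once the old executions have violated $\ell$-disjointness, we abandon the invariant and generate all later bases independently from their prescribed laws. Suppose that this has not happened before call $v$.

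If the context of $v$ is empty, set $B_v^{r+1}=0$. All scores at $v$ are at most $1<J$, so \eqref{eq:inv} persists.

Now suppose that the context has $k\ge1$ entries. For $i\le r$, let $a_i$ count the entries with $X^i\ge J$. Let $a$ count the entries with $X^{r+1}\ne\bot$. These $r+1$ sets of entries are disjoint, by $\ell$-disjointness and \eqref{eq:inv}. Therefore
\[
h:=\Pr\Big[\max_{i\le r}B^i_v\ge J\ \Big|\ \text{past}\Big]\le\sum_{i\le r}F_k(a_i)\le1-\eta-F_k(a).
\]
If $\max_{i\le r}B_v^i\ge J$, set $B^{r+1}_v=\bot$. Otherwise, with probability
\begin{equation}\label{eq:slack}
\frac{F_k(a)}{1-h}\le1-\eta,
\end{equation}
draw $B_v^{r+1}$ from its prescribed law conditioned on being different from $\bot$. With the remaining probability, set it to $\bot$. Given the past, $B_v^{r+1}\ne\bot$ has probability exactly $F_k(a)$. So the new base has its prescribed law.

If \eqref{eq:inv} fails at $v$, then $\max_{i\le r}B_v^i=J-1$ and $\xi_v=1$. In that case we increase $J$ by one, which restores the invariant.

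\underline{Analysis.} Condition on the old executions in their entirety, and suppose that they are $\ell$-disjoint. Only the fresh randomness remains. Say that call $v$ \emph{crosses} level $j$ if $\xi_v=1$ and $B^i_v=j-1$ for some $i\le r$. Let $c_j$ be the number of such calls. By $\ell$-disjointness, a call crosses at most one level $j\ge\ell$. Hence $\sum_{j\ge\ell}c_j\le N$.

The threshold can move from $j$ to $j+1$ only at a call that crosses $j$. By \eqref{eq:slack}, at each such call the new execution returns $\bot$ with probability at least $\eta$, whatever happened before, and then the threshold stays put. Consequently, given the history up to the moment when the threshold reaches $j$, it stays there forever with probability at least $\eta^{c_j}$. It reaches $\ell+s$ with probability at most
\[
\prod_{j=\ell}^{\ell+s-1}(1-\eta^{c_j})\le\exp\Big(-\sum_{j=\ell}^{\ell+s-1}\eta^{c_j}\Big)\le\exp\big(-s\eta^{N/s}\big),
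\]
where the last step uses convexity. If it does not reach $\ell+s$, then \eqref{eq:inv} shows that all $r+1$ executions are $(\ell+s)$-disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}, part 2]
Let $\Lambda=\log(1/\eta)\ge1$, and let $\theta$ be the success probability given the progress bits. We show that $\theta\le16\Lambda N/(m\log m)$. The theorem then follows from $\E[N]=pn$.

If $N<m$, then $\theta=0$. So assume $N\ge m$ and set
\[
R=\Big\lfloor\frac{m\log m}{4\Lambda N}\Big\rfloor,
\]
which is at most $(\log m)/4$. If $R\le1$, the claimed bound exceeds $1$. Otherwise let $s=\lfloor m/R\rfloor$, so that $s\ge m/(2R)$ and $s\ge2$.

A single execution is $2$-disjoint. Apply Lemma~\ref{lem:extend} $R-1$ times. Since $2+(R-1)s\le m$, we obtain $R$ executions that are $m$-disjoint except with probability $R\exp(-s\eta^{N/s})$. When they are $m$-disjoint, at most one of them succeeds. Hence
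\[
\theta\le1/R+R\exp\big(-s\eta^{N/s}\big).
\]
We have $N/s\le2RN/m\le(\log m)/(2\Lambda)$, and so $\eta^{N/s}\ge m^{-1/2}$. Using $m\ge e^{4R}$, we get
\[
s\eta^{N/s}\ge\frac{\sqrt m}{2R}\ge\frac{e^{2R}}{2R}\ge R.
\]
Thus $\theta\le1/R+Re^{-R}\le2/R\le16\Lambda N/(m\log m)$.
\end{proof}

\section{Calls and Depth in the Chain Model}\label{sec:chain}

We first show that above the threshold there is no trade-off between calls and depth, up to constant factors. This also shows that both bounds in Theorem~\ref{thm:main} are optimal in general.

\begin{proof}[Proof of Theorem~\ref{thm:chain}, part 1]
\underline{Upper bound.} Choose $k$ with $\rho=F_k(k)>0$. A guided algorithm starts with one call on the empty context. In each later round it makes $\lceil1/p\rceil$ calls on $k$ copies of its best solution. Each round improves the best score with probability at least $1-e^{-\rho}$. By Markov's inequality, $D=O(m)$ rounds suffice with probability at least $1/2$. Now apply Lemma~\ref{lem:profile} and Theorem~\ref{thm:main} with $n=D\lceil1/p\rceil$.

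\underline{Lower bound.} Suppose that an algorithm with $n$ calls and depth $L$ succeeds with probability $\theta$. Success requires a path from a call with empty context to the output on which at least $m$ progress bits equal $1$. Markov's inequality gives $\theta\le pn/m$, and clearly $L\ge m-1$ if $\theta>0$. There are at most $K^L$ such candidate paths, each with at most $L+1$ calls. A union bound gives $\theta\le K^L2^{L+1}p^m$. For constant $\theta$, these inequalities yield $n=\Omega(m/p)$ and $L=\Omega(m\log(2/p))$.
\end{proof}

\paragraph{Earlier algorithms.} Call an algorithm \emph{layered} if its calls form layers $0,\dots,L$, where layer $0$ uses empty contexts, each call in layer $i\ge1$ has a nonempty context from layer $i-1$, and the output lies in layer $L$. The branching and genetic algorithms of \cite{BCG26} are layered. Their random sampling algorithm starts with one empty context and draws each later context as $k$ independent uniform samples from all earlier calls.

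\begin{proposition}\label{prop:old}
Suppose that $\delta=1-\max_kF_k(k)>0$. For constant success probability in the Chain Model, a layered algorithm needs $\Omega(m\log m)$ calls, and the random sampling algorithm needs $e^{\Omega(m/k)}$ calls.
\end{proposition}
\begin{proof}
A layered algorithm needs $L\ge m-1$. If layer $i\ge1$ has $s_i$ calls, then all of them return $\bot$ with probability at least $\delta^{s_i}$, whatever happened before. In that case the algorithm fails. By convexity, its success probability is at most
\[
\prod_{i=1}^L(1-\delta^{s_i})\le\exp\big(-L\delta^{n/L}\big)\le\exp\big(-(m-1)\delta^{n/(m-1)}\big).
\]
This is bounded away from zero only if $n=\Omega(m\log m)$.

Random sampling needs a path $i_1<\dots<i_m=n$. A given sequence is a path with probability at most $\prod_{t=2}^m k/(i_t-1)\le\prod_{t=1}^{m-1}k/i_t$. The sum over all sequences is at most $(k(1+\log n))^{m-1}/(m-1)!$. This is bounded away from zero only if $1+\log n=\Omega(m/k)$.
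\end{proof}

For constant $p$ and $\gamma(F)>1$, the checkpoint algorithm therefore saves a factor of order $\log m$ over every layered algorithm, at the cost of a constant factor in depth.

\paragraph{Voting.} Below the threshold, the genetic algorithm can be optimal. The following is the usual concentration argument for populations, as in \cite{BCG26,CDEL18}.

\begin{proposition}\label{prop:vote}
Fix $F$ and $p$. Suppose that $p\cdot\E[F_k(\mathrm{Bin}(k,x))]>x$ for some $k$ and some $x\in(0,1)$. Then the genetic algorithm succeeds with probability at least $x/2$ using $O(m\log m)$ calls.
\end{proposition}
\begin{proof}
Use layers $0,\dots,m-1$ of $W$ calls each and one call in layer $m$. Each call outside layer $0$ samples $k$ entries uniformly with replacement from the previous layer. Call layer $i$ good if at least an $x$ fraction of it has score at least $i$. Layer $0$ is good.

Given a good layer $i-1$, the calls in layer $i$ independently reach score $i$ with probability at least $x+\Delta$, for a constant $\Delta>0$. By Hoeffding's inequality, some $W=O(\log m)$ makes layers $1,\dots,m-1$ all good with probability at least $1/2$. The last call then succeeds with probability at least $x$.
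\end{proof}

Noisy majority voting has the profile $F_k(a)=(1-\delta)\mathbf 1\{a>k/2\}$. Its strength is $1-\delta$ for every context bound $K$. With $k=3$ and $x=3/4$, the hypothesis of Proposition~\ref{prop:vote} holds whenever $p(1-\delta)>8/9$. For such $p$, $\delta>0$ and $K\ge3$, the optimal number of calls is therefore $\Theta(m\log m)$.

\section{Conclusion}

For monotone oracles with bounded context, a merge rule of strength greater than one replaces a perfect verifier at the cost of constant factors in calls and in success probability. The depth grows by the logarithm of the parallelism. Under the assumptions of Theorem~\ref{thm:threshold}, no weaker retention guarantee is enough. In the Chain Model, an unreliable oracle that can pick out a better solution scales better than a reliable oracle that can only vote.

\paragraph{Future work.} We have not optimized the constants. It would be useful to find the best overhead as a function of the merge rule. At the critical value $\gamma(F)=1$ we rule out constant overhead through small $p$, but we do not prove an $\Omega(m\log m)$ bound for constant $p$.

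\paragraph{Limitations and future model extensions.} For partially ordered scores, a merge rule must preserve whole solutions with constant probability. This excludes oracles that forget each of many lemmas independently. Our lower bounds concern fixed plans and absorbing errors. They do not cover algorithms that inspect the text of solutions, or oracles that can repair an all-flawed context. Finally, the experiments in \cite{BCG26} measure retention of correct final answers. Whether real models exceed the threshold uniformly over partial solutions remains to be tested.

\end{document}
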